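# EXACT SECOND ORDER CONDITIONS FOR CONVEX COMPOSITE NDO, IN SEMIDEFINITE FORM FOR SEMIDEFINITE REPRESENTABLE OUTER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We consider the minimization of $F=h\circ f$, where $h$ is a finite valued convex function and $f$ is twice differentiable at the stationary point under study. Burke's second order necessary and sufficient conditions for this problem are separated by a gap, which the usual curvature terms close only under additional regularity of $h$. We prove that if the epigraph of $h$ is the projection of the solution set of a linear matrix inequality of order $N$, then the exact second order growth rate of $F$ in each direction is the optimal value of a strictly feasible semidefinite program of order at most $N$. No regularity is assumed, and the program is constructed by a finite procedure. For semialgebraic $h$ we show that the classical multiplier rule becomes exact once $h$ is restricted to an explicit affine subspace. For general finite convex $h$ the exact formula contains a further minimization, which cannot be omitted. The results apply to smooth minimax problems over an interval whose maximizers are interior and of any finite order.

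*Key words:* Composite functions, second order conditions, quadratic growth, semidefinite representations, minimax problems.

## 1. Introduction

This paper concerns the problem

$$\text{P:}\qquad \text{minimize } F(x):=h(f(x))\quad\text{over } x\in\mathbb R^n,$$

in which $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. Extending work of Ioffe [14], Burke [8] gave a necessary and a sufficient condition for P in terms of the Hessian of a Lagrangian; see [9] for extended valued $h$. The two conditions refer to different cones of directions, and neither registers the curvature of $h$.

Curvature terms were supplied by Kawasaki [16], Cominetti [11] and Rockafellar [19]. They close the gap when $h$ is piecewise linear-quadratic [19], second order regular [4, 5], or parabolically regular and parabolically epi-differentiable. The last result, due to Mohammadi and Sarabi [17], is the most general of its kind known to us. Without such hypotheses one has separate necessary and sufficient conditions, even for nonconvex outer data [2, 13]. One also has the general formulas of Ioffe [15] and Penot [18]. Penot's conditions have no gap in finite dimensions, but these formulas leave a limiting operation to be carried out. Regularity can fail for a function as simple as the maximum of a polynomial of degree six in one variable, viewed as a function of its lower coefficients.

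Our main result, Theorem 5.1, carries out the limit for every finite semidefinite representable $h$. If the representation has order $N$, the growth rate of $F$ at a stationary point $z$ in the direction $d$ is

$$\sup\{d^{\mathrm T}\nabla^2_{xx}L(z,y)d+2\langle v,d\rangle-2e\},$$

where $L$ is Burke's Lagrangian and $(y,v,e)$ ranges over the projection of a spectrahedron of order at most $N$. This spectrahedron depends only on the representation, $f(z)$ and $f'(z)$. It is obtained by Gaussian elimination from a basis and a list of rational weights. These always exist, are certified by two semidefinite feasibility tests, and can be found in finitely many steps.

The theorem also gives an exact multiplier rule for all semialgebraic $h$, and a min-sup formula for all finite convex $h$. The last of these is essentially a dual form of the known characterization of quadratic growth by second subderivatives, in the spirit of [15, 18, 20]. The contribution lies in the other two.

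Several ideas are borrowed. The search for weights refines facial reduction [6], whose connection with fractional exponents is due to Sturm [24]. Rescaling a matrix inequality to make it compact is the device behind the lower semicontinuity of semidefinite rank [7; 12, Theorem 2.12]. That result makes the bound $N$ plausible but does not describe a limit. Filtrations by order of vanishing were used for convex functions by Schulz [22], and passing to initial forms is standard in commutative algebra.

Section 2 reviews the known conditions and Section 3 dualizes the growth rate. Section 4 constructs the weights. The main theorem is in Section 5, and Section 6 contains an application and examples.

Norms are Euclidean, $\mathbb S^N$ is the space of symmetric matrices of order $N$, and ri denotes relative interior. We write $h^*$ for the conjugate of $h$ and $\partial_\varepsilon h$ for its $\varepsilon$-subdifferential. Sets converge in the sense of Painlevé and Kuratowski.

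## 2. A review of the second order theory

Throughout, $f$ is twice differentiable at a fixed point $z$. With $u:=f(z)$, $A:=f'(z)$ and $q(d):=f''(z)(d,d)$ we have

$$f(z+x)=u+Ax+\tfrac12q(x)+o(\|x\|^2).\tag{2.1}$$

The Lagrangian $L(x,y):=\langle y,f(x)\rangle-h^*(y)$ satisfies $d^{\mathrm T}\nabla^2_{xx}L(z,y)d=\langle y,q(d)\rangle$. The multiplier set

$$M(z):=\{y\in\partial h(u): A^{\mathrm T}y=0\}$$

is compact and convex. It is nonempty if $z$ is a local minimizer [8, Theorem 2.6], and **we assume from now on that $M(z)\ne\emptyset$**. Put

$$K(z):=\{d: h(u+tAd)\le h(u)\text{ for some }t>0\},\qquad D(z):=\{d:F'(z;d)\le0\}.$$

**Theorem 2.2** (Burke [8, Theorem 4.1]). *Let $f$ be twice continuously differentiable near $z$, and put $Q_0(d):=\max\{d^{\mathrm T}\nabla^2_{xx}L(z,y)d:y\in M(z)\}$.*

(1) *If $z$ is a local minimizer of $F$, then $Q_0\ge0$ on $\overline{K(z)}$.*

(2) *If $Q_0>0$ on $D(z)\setminus\{0\}$, then $z$ is a strict local minimizer of $F$.*

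The second subderivative of a function $\phi$ at $x$ for $y$ is

$$\mathrm d^2\phi(x|y)(w):=\liminf_{t\downarrow0,\ w'\to w}\frac{\phi(x+tw')-\phi(x)-t\langle y,w'\rangle}{t^2/2}.$$

We call $\mathrm d^2F(z|0)(d)$ the growth rate of $F$ in the direction $d$. Compactness of the unit sphere gives

$$\liminf_{x\to z}\frac{F(x)-F(z)}{\|x-z\|^2/2}=\min_{\|d\|=1}\mathrm d^2F(z|0)(d).\tag{2.3}$$

An exact formula for the growth rate therefore yields conditions without a gap. The classical estimate [21, Theorem 13.14] is

$$\mathrm d^2F(z|0)(d)\ \ge\ \sup_{y\in M(z)}\{d^{\mathrm T}\nabla^2_{xx}L(z,y)d+\mathrm d^2h(u|y)(Ad)\}.\tag{2.4}$$

Equality holds under the parabolic hypotheses of [17, Theorem 5.4]. Upper estimates, and with them necessary conditions, are usually obtained by following $F$ along parabolas $z+td+\frac12t^2\xi$. In Section 6 we shall see both estimates fail to be sharp in the same problem.

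## 3. Second order multipliers and a local dualization result

Burke works with approximate multipliers $y\in\partial_\varepsilon h(u)$, $\|A^{\mathrm T}y\|\le\eta$, and lets $\eta$ and $\varepsilon$ tend to zero. We take $\eta$ of order $t$ and $\varepsilon$ of order $t^2$, and keep the rescaled residuals. For $t>0$ let

$$\mathcal M_t:=\{(y,v,e)\in\mathbb R^m\times\mathbb R^n\times\mathbb R_+:\ y\in\partial_{t^2e}h(u),\ A^{\mathrm T}y=tv\}.\tag{3.1}$$

This set is closed and convex, and contains $M(z)\times\{0\}\times\mathbb R_+$. Since $h=h^{**}$,

$$g_t(d,p):=\frac{h(u+tAd+\frac12t^2p)-h(u)}{t^2/2}=\sup_{(y,v,e)\in\mathcal M_t}\{\langle y,p\rangle+2\langle v,d\rangle-2e\}.\tag{3.2}$$

Call $\mathcal M$ a *limit set* if $\mathcal M_{t_k}\to\mathcal M$ for some $t_k\downarrow0$. Every sequence $t_k\downarrow0$ has a subsequence that produces one [21, Theorem 4.18]. A limit set is closed and convex and contains $M(z)\times\{0\}\times\mathbb R_+$. Its projection on the first factor is $M(z)$. Put

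$$g_{\mathcal M}(d,p):=\sup_{(y,v,e)\in\mathcal M}\{\langle y,p\rangle+2\langle v,d\rangle-2e\}.$$

The set $\{(2v,y,2e):(y,v,e)\in\mathcal M_t\}$ is the epigraph of a closed proper convex function whose conjugate is $g_t$. The same holds for $\mathcal M$ and $g_{\mathcal M}$. By Wijsman's theorem [21, Theorem 11.34], conjugation preserves epi-convergence in this class of functions. Thus $\mathcal M_{t_k}\to\mathcal M$ implies

$$\liminf_k g_{t_k}(d_k,p_k)\ge g_{\mathcal M}(d,p)\quad\text{whenever }(d_k,p_k)\to(d,p),\tag{3.3}$$

$$\lim_k g_{t_k}(d_k,p)=g_{\mathcal M}(d,p)\quad\text{for some }d_k\to d.\tag{3.4}$$

In (3.4) we may keep $p$ fixed because $h$ is Lipschitz near $u$. Indeed, for bounded arguments and small $t$, the functions $g_t$ are Lipschitz in $p$ with a common constant.

**Proposition 3.5.** *For every $d$, $\mathrm d^2F(z|0)(d)$ is the minimum of $g_{\mathcal M}(d,q(d))$ over all limit sets $\mathcal M$. If $h$ is semialgebraic, there is only one limit set.*

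**Proof.** For $t_k\downarrow0$ and $d_k\to d$, (2.1) and the Lipschitz property give

$$2t_k^{-2}[F(z+t_kd_k)-F(z)]=g_{t_k}(d_k,q(d))+o(1).$$

By (3.4), $\mathrm d^2F(z|0)(d)\le g_{\mathcal M}(d,q(d))$ for every limit set. Now choose sequences that realize $\mathrm d^2F(z|0)(d)$, and pass to a subsequence along which $\mathcal M_{t_k}$ converges. For this limit set, (3.3) gives the reverse inequality.

If $h$ is semialgebraic, then for each point $\zeta$ the function $t\mapsto\operatorname{dist}(\zeta,\mathcal M_t)$ is bounded and semialgebraic. It therefore has a limit as $t\downarrow0$ [25]. All limit sets then have the same distance function. □

When the limit set is unique, the curvature it carries can be expressed through $h$. Define

$$V:=\operatorname{span}(M(z)-M(z)),\qquad W:=\operatorname{range}A+V.$$

The two summands of $W$ are orthogonal. Let $h_W$ equal $h$ on $u+W$ and $+\infty$ elsewhere.

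**Theorem 3.6.** *If there is only one limit set $\mathcal M$, then for all $d$ and $p$*

$$g_{\mathcal M}(d,p)=\sup_{y\in\operatorname{ri}M(z)}\{\langle y,p\rangle+\mathrm d^2h_W(u|y)(Ad)\}.$$

**Proof.** Fix $d$, and for $y\in M(z)$ put $\kappa(y):=\sup\{2\langle v,d\rangle-2e:(y,v,e)\in\mathcal M\}$. This function is concave with values in $[0,+\infty]$, and

$$g_{\mathcal M}(d,p)=\sup_{y\in M(z)}\{\langle y,p\rangle+\kappa(y)\}.$$

By concavity the supremum may be restricted to $\operatorname{ri}M(z)$. Fix $y$ in that set. We show that $\kappa(y)$ and $\mathrm d^2h_W(u|y)(Ad)$ both equal

$$\beta:=\inf_{p\in V}\{g_{\mathcal M}(d,p)-\langle y,p\rangle\}.$$

Clearly $\kappa(y)\le\beta$. If $\kappa(y)$ is finite, concavity makes $\kappa$ finite on all of $M(z)$. It then has a supergradient $-p\in V$ at $y$, and $g_{\mathcal M}(d,p)-\langle y,p\rangle=\kappa(y)$. So $\kappa(y)=\beta$.

Next, let $t_k\downarrow0$. Any sequence in $W$ that tends to $Ad$ can be written as $Ad_k+\frac12t_kp_k$ with $d_k\to d$ and $p_k\in V$. Since $A^{\mathrm T}y=0$, the corresponding quotient in the definition of $\mathrm d^2h_W(u|y)(Ad)$ is

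$$g_{t_k}(d_k,p_k)-\langle y,p_k\rangle.$$

Taking $p_k=p$ and using (3.4), we get $\mathrm d^2h_W(u|y)(Ad)\le\beta$. On the other hand, (3.2) shows that the quotient is at least

$$\max_{y'\in M(z)}\langle y'-y,p_k\rangle\ge\rho\|p_k\|,$$

where $\rho>0$ exists because $y\in\operatorname{ri}M(z)$. So if the quotients are bounded above, $p_k$ is bounded. Applying (3.3) along a subsequence gives $\mathrm d^2h_W(u|y)(Ad)\ge\beta$. □

## 4. The limit set of a semidefinite representable function

We say that $h$ is *semidefinite representable of order $N$* if there is an affine map $\mathcal A$ into $\mathbb S^N$ with

$$\operatorname{epi}h=\{(w,\alpha):\mathcal A(w,\alpha,\xi)\succeq0\text{ for some }\xi\}.$$

Many examples are given in [3]. We shall repeatedly use the following fact: in a convex set of positive semidefinite matrices, the kernel of an element of maximal rank lies in the kernel of every other element.

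**Lemma 4.1.** *Let $h$ be finite and semidefinite representable of order $N$. There are $N'\le N$, a subspace $\Lambda\subset\mathbb S^{N'}$, and linear maps $\tau,E:\Lambda\to\mathbb R$ and $Y:\Lambda\to\mathbb R^m$ such that $\mathcal S:=\{Z\in\Lambda:Z\succeq0,\ \tau(Z)=1\}$ has the following properties:*

(i) $h(u+w)=h(u)+\sup_{Z\in\mathcal S}\{\langle Y(Z),w\rangle-E(Z)\}$ *for all $w$;*

(ii) $\{Z\in\mathcal S:E(Z)\le\rho\}$ *is compact for all $\rho$;*

(iii) $\mathcal S$ *contains a positive definite matrix.*

**Proof.** The affine hull of the solution set of $\mathcal A\succeq0$ projects onto $\mathbb R^m\times\mathbb R$. After changing the auxiliary variables we may therefore assume that it is the whole space. All values of $\mathcal A$ then vanish on the kernel of a feasible value of maximal rank. Discarding this kernel, we may assume that strictly feasible points exist.

The strictly feasible points project onto an open convex dense subset of $\operatorname{epi}h$, that is, onto its interior. So for every $w$ the program $\min\{\alpha:\mathcal A(u+w,\alpha,\xi)\succeq0\}$ is strictly feasible. Write

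$$\mathcal A(u+w,h(u)+\beta,\xi)=C_0+\beta C_1-\sum_iw_iB_i+\sum_j\xi_jG_j.$$

Semidefinite duality [3] gives (i) with $\Lambda=\{G_j\}^\perp$, $\tau=\langle C_1,\cdot\rangle$, $E=\langle C_0,\cdot\rangle$ and $Y_i=\langle B_i,\cdot\rangle$.

Choose $\beta,\xi$ with $\mathcal A(u,h(u)+\beta,\xi)\succ0$. The inner product of this matrix with $Z\in\mathcal S$ is $E(Z)+\beta$, which proves (ii). To obtain (iii), discard the kernel of an element of $\mathcal S$ of maximal rank. □

Data satisfying (i)–(iii) will be called a *dual representation*. We fix one, and for the rest of this section write $N$ for its order. By (i), $E\ge0$ on $\mathcal S$. By (ii), the convex function $y\mapsto\inf\{E(Z):Z\in\mathcal S,\ Y(Z)=y\}$ is closed, and the infimum is attained when finite. By (i) this function is the conjugate of $h(u+\cdot)-h(u)$. Hence

$$\partial_\varepsilon h(u)=\{Y(Z):Z\in\mathcal S,\ E(Z)\le\varepsilon\}.\tag{4.2}$$

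We collect the data in the subspace

$$\Gamma:=\gamma(\Lambda),\qquad\gamma(Z):=(Z,\tau(Z),Y(Z),A^{\mathrm T}Y(Z),E(Z)).$$

Points of the ambient space are written $(Z,\tau,y,v,e)$.

A *weighting* consists of an orthonormal basis $b_1,\dots,b_N$ of $\mathbb R^N$ and real numbers $\omega_1,\dots,\omega_N$. It assigns weights to the coordinates as follows:

| coordinate | $Z_{ij}:=b_i^{\mathrm T}Zb_j$ | $\tau$ | entries of $y$ | entries of $v$ | $e$ |
|---|---|---|---|---|---|
| weight | $\omega_i+\omega_j$ | $0$ | $0$ | $1$ | $2$ |

Let $T_t$ multiply each coordinate of weight $a$ by $t^{-a}$. On the matrix component it acts by $Z\mapsto\Omega_t^{-1}Z\Omega_t^{-1}$, where $\Omega_t:=\sum_it^{\omega_i}b_ib_i^{\mathrm T}$.

The *initial part* of a nonzero vector is obtained by finding the largest weight among its nonzero coordinates and setting all coordinates of smaller weight to zero. Let $\Gamma_0$ be the span of the initial parts of the nonzero elements of $\Gamma$.

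Gaussian elimination, with the coordinates ordered by decreasing weight, produces a basis of $\Gamma$ whose initial parts are linearly independent. If $\zeta$ has an initial part of weight $a$, then $t^aT_t\zeta$ tends to that part as $t\downarrow0$. It follows that the initial parts of this basis span $\Gamma_0$, and that

$$T_t\Gamma\to\Gamma_0\ \text{ as }t\downarrow0,\qquad T_\lambda\Gamma_0=\Gamma_0\ \text{ for all }\lambda>0.\tag{4.3}$$

Define

$$\mathcal X:=\{(Z,\tau,y,v,e)\in\Gamma_0:Z\succeq0,\ \tau=1\},$$

and define $\mathcal X_t$ in the same way with $T_t\Gamma$ in place of $\Gamma_0$. Then $\mathcal X_t=T_t\gamma(\mathcal S)$. By (4.3), all cluster points of points of $\mathcal X_t$ as $t\downarrow0$ lie in $\mathcal X$. By (4.2),

$$\mathcal M_t=\{(y,v,e'):(Z,1,y,v,e)\in\mathcal X_t\text{ for some }Z\text{ and some }e\le e'\}.\tag{4.4}$$

The two conditions that will allow us to pass to the limit in (4.4) are these.

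**Definition 4.5.** A weighting is *balanced* if

(B1) $\mathcal X$ contains a point with $Z\succ0$, and

(B2) $\Gamma_0$ contains no point $(Z,0,0,0,0)$ with $Z\succeq0$, $Z\ne0$.

To find such a weighting, we measure how fast approximate multipliers degenerate. For $b\in\mathbb R^N$ put

$$\mathcal S_t:=\{Z\in\mathcal S:\|A^{\mathrm T}Y(Z)\|\le t,\ E(Z)\le t^2\},\qquad\mu_b(t):=\max_{Z\in\mathcal S_t}b^{\mathrm T}Zb.$$

Since $M(z)\neq\emptyset$, there is $Z_*\in\mathcal S_0$. If $Z_+\in\mathcal S$ is positive definite and $c>0$ is small, then $(1-ct^2)Z_*+ct^2Z_+\in\mathcal S_t$ for $t\le1$. So for $b\ne0$ and $t\le1$, $\mu_b(t)$ lies between a positive multiple of $t^2$ and a constant.

A positive semialgebraic function of $t$ is asymptotic, as $t\downarrow0$, to a positive multiple of a power of $t$ [25]. Hence

$$\mu_b(t)=(c_b+o(1))\,t^{2\nu(b)},\qquad c_b>0,\quad 0\le\nu(b)\le1.\tag{4.6}$$

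Since $\mu_b(t)^{1/2}$ is a seminorm in $b$, the sets $U_a:=\{0\}\cup\{b\neq0:\nu(b)\ge a\}$ are nested subspaces.

Call a weighting *bounded* if, for every $C>0$, the matrices $\Omega_t^{-1}Z\Omega_t^{-1}$ with $Z\in\mathcal S_{Ct}$ remain bounded as $t\downarrow0$. By (4.6) and the inequality $Z_{ij}^2\le Z_{ii}Z_{jj}$,

$$\text{a weighting is bounded}\iff\omega_i\le\nu(b_i)\text{ for all }i.\tag{4.7}$$

Note that for $Z\in\mathcal S$, we have $Z\in\mathcal S_{Ct}$ exactly when $T_t\gamma(Z)$ satisfies $\|v\|\le C$ and $e\le C^2$. By (ii), the $y$ components of such points are bounded for $t\le1$.

**Lemma 4.8.** (a) *If* (B1) *holds, then $\mathcal X_t\to\mathcal X$, and $\omega_i\ge\nu(b_i)$ for all $i$.*

(b) *A weighting that satisfies* (B2) *is bounded. A bounded weighting that satisfies* (B1) *is balanced.*

(c) *Suppose a weighting is bounded and* (B1) *fails. Then there is $b\neq0$, in the span of the $b_i$ of a single weight $a$, that is annihilated by the matrix component of every point of $\mathcal X$. Every such $b$ has $\nu(b)>a$.*

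**Proof.** (a) By (4.3), a point of $\mathcal X$ with $Z\succ0$ is a limit of points of $T_t\Gamma$. After division by their $\tau$ components, these lie in $\mathcal X_t$ for small $t$. Points with $Z\succ0$ are dense in $\mathcal X$, so $\mathcal X_t\to\mathcal X$.

The approximating points come from $\mathcal S_{Ct}$ for some $C$, and their diagonal entries have positive limits. Therefore $\mu_{b_i}(Ct)\ge ct^{2\omega_i}$ for some $c>0$ and all small $t$. This gives $\nu(b_i)\le\omega_i$.

(b) If the weighting is not bounded, there are $t_k\downarrow0$ and points of $\mathcal X_{t_k}$ whose matrix components tend to infinity in norm while their other components stay bounded. Normalizing and passing to a cluster point contradicts (B2).

Now let the weighting be bounded and satisfy (B1). Suppose $\delta$ violates (B2), and take $\sigma\in\mathcal X$. Then $\sigma+k\delta\in\mathcal X$ for all $k\ge0$. By (a), each of these points is a limit of points $T_t\gamma(Z_t)$ with $Z_t\in\mathcal S_{Ct}$, where $C$ depends only on $\sigma$. So the matrix components of $\sigma+k\delta$ are bounded independently of $k$, which is impossible.

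(c) The set $\mathcal X$ is nonempty, since it contains the cluster points of the bounded family $T_t\gamma(Z_*)$. As (B1) fails, its matrix components have a nonzero common kernel. By (4.3), $T_2\mathcal X=\mathcal X$, so this kernel is invariant under $\Omega_2^{-1}$. It therefore contains an eigenvector of $\Omega_2$, which is a vector $b$ of the required kind.

Given such a $b$, let $Z_t\in\mathcal S_t$ attain $\mu_b(t)$. The points $T_t\gamma(Z_t)$ are bounded and their cluster points lie in $\mathcal X$. Hence

$$t^{-2a}\mu_b(t)=b^{\mathrm T}\Omega_t^{-1}Z_t\Omega_t^{-1}b\to0,$$

and $\nu(b)>a$ by (4.6). □

**Theorem 4.9.** *Let $M(z)\ne\emptyset$, and let a dual representation of order $N$ be given.*

(1) *A balanced weighting exists.*

(2) *In every balanced weighting $\omega_i=\nu(b_i)$ for all $i$. These numbers are rational, lie in $[0,1]$, and have a common denominator not exceeding $6^{N/2}$.*

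(3) *For every balanced weighting, $\mathcal M_t$ converges as $t\downarrow0$ to*

$$\{(y,v,e'):(Z,1,y,v,e)\in\mathcal X\text{ for some }Z\text{ and some }e\le e'\}.$$

**Proof.** (1) Choose an orthonormal basis such that each of the finitely many subspaces $U_a$ is spanned by part of it, and put $\omega_i:=\nu(b_i)$. This weighting is bounded by (4.7). For any $b\ne0$, $\nu(b)$ is the least weight of a basis vector occurring in $b$. In particular, a nonzero combination $b$ of basis vectors of weight $a$ has $\nu(b)=a$. So (B1) holds by Lemma 4.8(c), and (B2) follows from Lemma 4.8(b).

(2) The equality $\omega_i=\nu(b_i)$ follows from Lemma 4.8(a), (b) and (4.7). For a fixed basis, $\Gamma_0$ depends only on the order relations, including ties, among the numbers $\omega_i+\omega_j$, $0$, $1$ and $2$.

Consider the linear equations in $\omega$ that express the ties. If they had a second solution, they would have solutions $\omega'\ne\omega$ arbitrarily near $\omega$. Such an $\omega'$ gives the same order relations, hence the same $\Gamma_0$, and so is balanced. This contradicts $\omega_i'=\nu(b_i)$.

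Thus $\omega$ solves a nonsingular system of $N$ equations, each of the form $\omega_i+\omega_j=\omega_k+\omega_l$ or $\omega_i+\omega_j=c$ with $c\in\{0,1,2\}$. Write $2\omega_i=2\omega_k$ as $\omega_i=\omega_k$. Then all data are integers and all rows have norm at most $\sqrt6$. Cramer's rule and Hadamard's inequality give the bound.

(3) By (4.4) and Lemma 4.8(a), every point of the displayed set is a limit of points of $\mathcal M_t$. Conversely, let $(y_k,v_k,e_k')\in\mathcal M_{t_k}$ converge, with $t_k\downarrow0$. These points come from points of $\mathcal X_{t_k}$ with $0\le e_k\le e_k'$. Their matrix components are bounded by Lemma 4.8(b), so they have a cluster point in $\mathcal X$. □

The lemma also shows how to find the weights without evaluating any limit. Let $\Theta$ be the finite set of fractions in $[0,1]$ with denominator at most $6^{N/2}$. By the proof above, $\Theta$ contains every value of $\nu$. Start from any orthonormal basis with all weights zero, and repeat the following step while (B1) fails.

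> Take a unit vector $b$, of weight $a$, as in Lemma 4.8(c). Replace the basis vectors of weight $a$ by an orthonormal basis of their span that includes $b$. Raise the weight of $b$ to the next element of $\Theta$.

The inequalities $\omega_i\le\nu(b_i)$ are preserved, because $U_a$ is a subspace and $\nu(b)>a$. So the process stops after at most $N|\Theta|$ steps, and by Lemma 4.8(b) the final weighting is balanced. Each step needs only linear algebra and an exactly computed point of $\mathcal X$ whose matrix component has maximal rank. We claim finiteness, not efficiency.

If the matrices in $\Lambda$ share a block diagonal structure, then $\nu(b)$ is the least value of $\nu$ on the nonzero block components of $b$. The basis in the proof of (1) can then be chosen block by block, and $\mathcal X$ has the same block structure.

## 5. Second order necessary and sufficient conditions for P

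The quantity that replaces Burke's $Q_0$ is

$$Q(d):=\min_{\mathcal M}\ \sup_{(y,v,e)\in\mathcal M}\{d^{\mathrm T}\nabla^2_{xx}L(z,y)d+2\langle v,d\rangle-2e\},$$

where the minimum is over all limit sets.

**Theorem 5.1.** *Let $h$ be finite and convex, let $f$ be twice differentiable at $z$, and let $M(z)\neq\emptyset$. Then $Q=\mathrm d^2F(z|0)$, and the following statements hold.*

(1) *If $z$ is a local minimizer of $F$, then $Q(d)\ge0$ for all $d\in D(z)$.*

(2) *One has $Q(d)>0$ for all $d\in D(z)\setminus\{0\}$ if and only if there is $c>0$ such that $F(x)\ge F(z)+c\|x-z\|^2$ near $z$.*

(3) *If $h$ is semialgebraic and $W=\operatorname{range}f'(z)+\operatorname{span}(M(z)-M(z))$, then for all $d$*

$$Q(d)=\sup_{y\in\operatorname{ri}M(z)}\{d^{\mathrm T}\nabla^2_{xx}L(z,y)d+\mathrm d^2h_W(f(z)|y)(f'(z)d)\}.\tag{5.2}$$

(4) *If $h$ is semidefinite representable of order $N$, it has a dual representation of order at most $N$. Every dual representation admits a balanced weighting, and for any balanced weighting and all $d$*

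$$Q(d)=\sup\{d^{\mathrm T}\nabla^2_{xx}L(z,y)d+2\langle v,d\rangle-2e:\ (Z,1,y,v,e)\in\Gamma_0,\ Z\succeq0\}.\tag{5.3}$$

*This semidefinite program is strictly feasible. Its feasible set depends neither on $d$ nor on $f''(z)$.*

**Proof.** The identity $Q=\mathrm d^2F(z|0)$ is Proposition 3.5. If $d\notin D(z)$, then $F'(z;d)>0$, and since $F$ is Lipschitz near $z$ we get $Q(d)=+\infty$. Statements (1) and (2) now follow from (2.3) and homogeneity.

Statement (3) follows from Proposition 3.5 and Theorem 3.6 with $p=q(d)$. For (4), combine Lemma 4.1 with Theorem 4.9, and note that the supremum over $e'\ge e$ is reached at $e'=e$. Strict feasibility is (B1). □

Let us compare this with Theorem 2.2. Every limit set contains $M(z)\times\{0\}\times\{0\}$, so $Q\ge Q_0$. If $d\in K(z)$, convexity gives $g_t(d,0)\le0$ for small $t$. By (3.3), $2\langle v,d\rangle-2e\le0$ on every limit set, and this inequality extends to $d\in\overline{K(z)}$. Hence $Q=Q_0$ on $\overline{K(z)}$. Both parts of Theorem 2.2 are thus contained in Theorem 5.1, and Burke's regularity condition $\overline{K(z)}=D(z)$ is no longer needed to close the gap.

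Formula (5.2) shows what is missing from (2.4). The second subderivative of $h$ allows perturbations of $Ad$ in all of $\mathbb R^m$, and only those in $W$ should be counted.

Constraints can be included by exact penalization. Suppose $F$ is minimized subject to $G(x)\in C$, where $C$ is closed and convex, $G$ is as smooth as $f$, and $G(z)\in C$. Assume that

$$\operatorname{dist}(x,G^{-1}(C))\le k\operatorname{dist}(G(x),C)\quad\text{near }z.$$

Let $\ell$ exceed a local Lipschitz constant of $F$. For any real $c$, the function $F-c\|\cdot-z\|^2$ is $\ell$-Lipschitz near $z$. By [10, Proposition 2.4.3], it has a constrained local minimum at $z$ if and only if its sum with $k\ell\operatorname{dist}(G(\cdot),C)$ has an unconstrained one. So Theorem 5.1 may be applied to $F+k\ell\operatorname{dist}(G(\cdot),C)$. Its outer function is semialgebraic, or semidefinite representable, whenever $h$ and $C$ are.

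## 6. Degenerate minimax problems and two examples

Let $\varphi$ be a $C^\infty$ function on $\mathbb R^n\times I$, where $I$ is a compact interval, and consider

$$\Phi(x):=\max_{s\in I}\varphi(x,s).$$

Suppose that the maximizers $s_1,\dots,s_r$ of $\varphi(z,\cdot)$ are interior and of finite order, so that

$$\varphi(z,s_i+s)=\Phi(z)-a_is^{2k_i}+o(s^{2k_i}),\qquad a_i>0.$$

The classical multiplier conditions without a gap require $k_i=1$; see [23] and [5, Section 5.4]. We allow all $k_i\ge1$. Write

$$\nabla_x\varphi(z,s_i+s)=\sum_{j=0}^{k_i}c_{ij}s^j+o(|s|^{k_i}),\qquad H_i:=\nabla^2_{xx}\varphi(z,s_i),$$

and assume the first order condition $0\in\operatorname{conv}\{c_{10},\dots,c_{r0}\}$. Translate so that $z=0$ and $\Phi(z)=0$. We associate with $\Phi$ the instance $F=h\circ f$ of P given by

$$h(w):=\max_i\max_{s\in\mathbb R}\Big\{\sum_{j=0}^{k_i}w_{ij}s^j-a_is^{2k_i}\Big\},\tag{6.1}$$

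with $f_{i0}(x):=\langle c_{i0},x\rangle+\frac12x^{\mathrm T}H_ix$ and $f_{ij}(x):=\langle c_{ij},x\rangle$ for $1\le j\le k_i$.

A dual representation at $u=0$ is given by the block diagonal matrices with Hankel blocks $(m_{i,j+l})_{0\le j,l\le k_i}$, together with

$$\tau=\sum_im_{i0},\qquad Y=(m_{ij})_{j\le k_i},\qquad E=\sum_ia_im_{i,2k_i}.$$

In (i), one inequality comes from the moments of point masses. The other holds because nonnegative polynomials in one variable are sums of squares. Property (ii) holds because the diagonal of a positive semidefinite Hankel matrix is a convex sequence. Gaussian moments give (iii). The first order condition gives $M(0)\ne\emptyset$.

**Proposition 6.2.** *Under these assumptions $\mathrm d^2\Phi(0|0)=\mathrm d^2F(0|0)$. Hence the growth rate of $\Phi$ is given by a program* (5.3) *with blocks of orders $k_1+1,\dots,k_r+1$. Its nonnegativity in all directions is necessary for a local minimum of $\Phi$ at $0$. Its positivity in all nonzero directions is equivalent to quadratic growth.*

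**Proof.** Let $F_\lambda$ denote $F$ with each $a_i$ replaced by $\lambda a_i$. By Taylor's formula, as $(x,s)\to0$,

$$\varphi(x,s_i+s)=\sum_jf_{ij}(x)s^j-a_is^{2k_i}+o(s^{2k_i}+\|x\|^2).$$

As $x\to0$, the maximizers defining $\Phi(x)$ approach $\{s_1,\dots,s_r\}$, and those defining $F_\lambda(x)$ approach $0$. So for each $\delta\in(0,1)$ and all small $x$,

$$F_{1+\delta}(x)-\delta\|x\|^2\le\Phi(x)\le F_{1-\delta}(x)+\delta\|x\|^2.$$

Moreover,

$$|F_\lambda(x)-\lambda F(x/\lambda)|\le\tfrac12|1-\lambda^{-1}|\max_i\|H_i\|\,\|x\|^2,$$

and the growth rate of $x\mapsto\lambda F(x/\lambda)$ is $\lambda^{-1}\mathrm d^2F(0|0)$. Letting $\delta\downarrow0$ proves the identity. The rest follows from Theorem 5.1(4) and (2.3). □

Our first example shows that (5.3) decides cases that the usual rules leave open. Take

$$h(w):=\max_{s\in\mathbb R}\{w_0+w_1s+w_2s^2+w_3s^3-s^6\},\qquad f(x):=(-\theta x_1^2,\ x_2,\ 0,\ x_1),\qquad z=0.$$

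Here $Z$ is the Hankel matrix of $m_0,\dots,m_6$, and $v=(m_3,m_1)$, $e=m_6$. Give the coordinate vectors of $\mathbb R^4$ the weights $0,\frac13,\frac23,1$, so that an entry $m_j$ of $Z$ has weight $j/3$.

Consider the basis of $\Gamma$ corresponding to $m_0,\dots,m_6$. The initial part of the vector for $m_1$ retains only $v_2$. The vectors for $m_2$ and $m_3$ lose their $y$ components, and the others are unchanged. Thus $\mathcal X$ is described by

$$Z\succeq0\text{ Hankel},\quad m_0=1,\quad m_1=0,\quad y=(1,0,0,0),\quad v_1=m_3,\quad v_2\text{ free},\quad e=m_6.$$

Gaussian moments verify (B1). Condition (B2) holds because $m_0=m_6=0$ forces $Z=0$. By (5.3), $Q(d)=+\infty$ if $d_2\ne0$, and

$$Q(\pm1,0)=-2\theta+2\sup\{m_3-m_6:Z\succeq0,\ m_0=1,\ m_1=0\}.$$

With $c:=10^{-1/3}$ we have the identity

$$s^6-s^3+12c^5s+\tfrac1{20}=(s^2-cs-c^2)^2\big((s+c)^2+4c^2\big).$$

The right side is a sum of squares, so the supremum is at most $\frac1{20}$. This value is attained by the probability measure with mean zero on the two roots of $s^2-cs-c^2$, which have opposite signs. Therefore $Q(\pm1,0)=\frac1{10}-2\theta$. The origin is a minimizer with quadratic growth if $\theta<\frac1{20}$, and is not a local minimizer if $\theta>\frac1{20}$.

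The earlier tests behave as follows.

- We have $K(0)=\{0\}$, $D(0)=\mathbb R^2$ and $Q_0(0,1)=0$. So Theorem 2.2 gives no information for any $\theta$.
- Substituting $s=t^{1/3}\sigma$ gives $h(0,0,-t^{4/3},t)=t^2\max_\sigma\sigma^2(\sigma-1-\sigma^4)=0$. So the curvature term in (2.4) vanishes at $d=(1,0)$, and that estimate proves optimality only for $\theta<0$.
- The same substitution shows that $F=(\frac14-\theta)t^2+o(t^2)$ along every parabola with $d=(\pm1,0)$. When $d_2\neq0$, $F/t^2\to+\infty$. So the parabolic necessary conditions hold strictly for all $\theta<\frac14$.

Our second example shows that the minimum over limit sets cannot be dropped for general convex $h$. Put $\sigma(r):=\sin\log|r|$ and

$$\phi_\pm(r):=r^2\Big(1+\frac{\pm\sigma(r)-\sigma(r)^2}{10}\Big),\qquad\phi_\pm(0):=0.$$

These functions are $C^1$ and satisfy $\phi_\pm''\ge\frac7{10}$ for $r\ne0$, so they are convex. For $p\in\mathbb R$ let

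$$h(w):=\max\{\phi_+(w_1)+w_2,\ \phi_-(w_1)-w_2\},\qquad f(x):=(x,\tfrac12px^2),\qquad z=0.$$

Direct calculation gives

$$Q(1)=\min_{|\sigma|\le1}\Big\{2-\frac{\sigma^2}5+\Big|p+\frac\sigma5\Big|\Big\}.$$

This equals $2$ at $p=0$ and $\frac95$ at $p=\pm\frac15$, so it is not convex in $p$. Any expression

$$\sup_y\{d^{\mathrm T}\nabla^2_{xx}L(z,y)d+\kappa(y,d)\},$$

with the range of $y$ and the term $\kappa$ determined by $h$, $f(z)$ and $f'(z)$, is convex in $p$. Hence no formula of the type (5.2) or (5.3) gives the growth rate for all finite convex functions $h$.
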